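\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A short proof of the lower bounds for geometric scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric scaling is an augmentation method, due to Schulz and Weismantel,
for maximizing $c\cdot x$ over a $0/1$-polytope in $\mathbb{R}^n$. Deza,
Pokutta, and Pournin proved, by two separate arguments, that its maximum-ratio
variant can require $n+\log(n\|c\|_\infty)+1$ steps and its feasibility based
variant $n/3+\log(n\|c\|_\infty)+1$ steps. We obtain both bounds from a single
input on which the augmentation oracle never has more than one vertex to choose
from. The polytope can be the unit hypercube, the proof amounts to checking the
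sign of one sum, and the term $n/3$ improves to $n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec.intro}

Much of what is known about the limits of linear optimization algorithms comes
from explicit instances. The deformed cubes of Klee and Minty~\cite{KM} play
this role for the simplex method, and the linear programs of Allamigeon,
Benchimol, Gaubert, and Joswig~\cite{ABGJ} for log-barrier interior point
methods. Among augmentation methods, bit scaling~\cite{SWZ} has tight instances
due to Le Bodic, Pavelka, Pfetsch, and Pokutta~\cite{LPPP}.

This note is about geometric scaling, a method of Schulz and
Weismantel~\cite{SW}. Consider a non-zero vector $c$ in $\mathbb{Z}^n$ and a
$0/1$-polytope $P$, that is, a polytope whose vertex set $v(P)$ is contained in
$\{0,1\}^n$. The problem to be solved is
\[
\max\{c\cdot x : x\in v(P)\}.
\]
The method keeps a current vertex and a threshold $\mu$. Call a vertex
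\emph{admissible} when moving to it gains more than $\mu$ per changed
coordinate. Each step either moves to an admissible vertex supplied by an oracle
or, if there is none, halves $\mu$. A \emph{maximum-ratio augmentation} (MRA)
oracle supplies a vertex with the largest gain per changed coordinate, while a
\emph{feasibility} oracle may supply any admissible vertex. The main result of
Deza, Pokutta, and Pournin~\cite{DPP} is the following. All logarithms are in
base~$2$.

\begin{thm}[{\cite[Theorem 1.1]{DPP}}]\label{thm.dpp}
In every dimension $n$, there is an input on which MRA based geometric scaling
requires at least $n+\log(n\|c\|_\infty)+1$ steps, and an input on which
feasibility based geometric scaling requires at least
$n/3+\log(n\|c\|_\infty)+1$ steps.
\end{thm}

These bounds apply to every execution, however well the oracle chooses. They are
proved in~\cite{DPP} on a simplex, with a different objective for each variant.
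For the first, the maximizer of the ratio is identified at each vertex. For the
second, the ratios are computed as geometric sums, and an estimate of
$(1-2^{-t})/t$ shows that an augmentation advances by at most three vertices.
Recently, Deza and Pokutta~\cite{DP} showed, by a much more involved
construction, that MRA can require $n^{3/2}/128$ augmentations. They also observe
that a feasibility oracle may imitate MRA~\cite[Proposition 5.1]{DP}. This
produces one long execution of the feasibility based variant, but does not bound
the length of the others.

Our proof makes the oracle irrelevant: we give an input on which at most one
vertex is ever admissible. All the variants then perform the same steps, and both
parts of Theorem~\ref{thm.dpp} follow from one statement, with $n$ in place of
$n/3$.

\begin{thm}\label{thm.main}
Let $P=[0,1]^n$ and $c=(2,4,\ldots,2^n)$, where $n\geq1$. When started at the
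origin with $\mu=3\|c\|_\infty$, geometric scaling performs exactly $n$
augmentation steps and more than $\log(n\|c\|_\infty)+1$ halving steps, whatever
the oracle.
\end{thm}

The vector $c$ and the path that the algorithm will follow are taken
from~\cite{DPP}. The closest earlier result is Corollary~5.3 of that article,
where the oracle is also left with a single choice, but at the price of modifying
the algorithm so that $\mu$ is divided by $4/3$. The observation added here is
that no modification is needed: if $\mu$ lies midway between two consecutive
powers of two, then so does $\mu/2$.

Section~\ref{sec.gs} states the algorithm and counts its halving steps.
Theorem~\ref{thm.main}, and hence Theorem~\ref{thm.dpp}, is proved in
Section~\ref{sec.proof}. Section~\ref{sec.mu}, which that proof does not use,
recovers the bounds of~\cite{DPP} for an arbitrary initial threshold.

\section{Geometric scaling}\label{sec.gs}

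We use the algorithm as it is formulated in~\cite{DPP}. The admissible vertices
at a vertex $\tilde{x}$ of $P$ form the set
\[
\mathcal{S}_P(\mu,\tilde{x})=
\bigl\{x\in v(P) : c\cdot(x-\tilde{x})-\mu\|x-\tilde{x}\|_1>0\bigr\}.
\]
The input consists of $P$, $c$, an initial vertex $\tilde{x}$, and an initial
value $\mu_0>\|c\|_\infty$ for $\mu$. The following step is repeated until
$\mu<1/n$, and $\tilde{x}$ is then returned.
\begin{itemize}
\item If $\mathcal{S}_P(\mu,\tilde{x})$ is empty, replace $\mu$ by $\mu/2$
(a \emph{halving step}).
\item Otherwise, replace $\tilde{x}$ by a point $x$ of
$\mathcal{S}_P(\mu,\tilde{x})$ chosen by the oracle (an \emph{augmentation step}).
\end{itemize}
In the MRA based variant, $x$ must maximize
$c\cdot(x-\tilde{x})/\|x-\tilde{x}\|_1$. In the feasibility based variant, the
choice is unrestricted.

\begin{rem}\label{rem.halving}
Augmentation steps increase $c\cdot\tilde{x}$, so there are finitely many of
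them. The number of halving steps is therefore the least integer $h$ such that
$\mu_0/2^h<1/n$, namely
\[
h=\lfloor\log(n\mu_0)\rfloor+1>\log(n\mu_0).
\]
\end{rem}

\section{A worst-case instance for every oracle}\label{sec.proof}

For $0\leq k\leq n$, let $y^k$ be the point made of $k$ zeros followed by $n-k$
ones. In this section, $c=(2,4,\ldots,2^n)$ and $P$ is the hypercube $[0,1]^n$,
or any other $0/1$-polytope that contains $y^0,\ldots,y^n$. The point $y^n$ is
the origin, and $y^0$ is the only maximizer of $c\cdot x$ over $P$.

\begin{lem}\label{lem.choice}
Let $1\leq k\leq n$. The set $\mathcal{S}_P(\mu,y^k)$ is empty when
$\mu\geq2^k$, and it is equal to $\{y^{k-1}\}$ when $\mu=3\cdot2^{k-2}$.
\end{lem}

\begin{proof}
For a vertex $x$ of $P$, the quantity $c\cdot(x-y^k)-\mu\|x-y^k\|_1$ is a sum
with one term for each coordinate $i$ in which $x$ and $y^k$ differ. That term is
$2^i-\mu$ if $i\leq k$ and $-2^i-\mu$ if $i>k$. When $\mu\geq2^k$, no term is
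positive. When $\mu=3\cdot2^{k-2}$, the term for $i=k$ is $2^{k-2}$ and every
other term is at most $-2^{k-2}$. The sum is then positive exactly when $x$
differs from $y^k$ in coordinate $k$ alone, that is, when $x=y^{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The pair $(\mu,\tilde{x})$ starts at $(3\cdot2^n,y^n)$. By
Lemma~\ref{lem.choice}, the first step halves $\mu$ and the next steps are, for
$k=n,n-1,\ldots,1$,
\[
(3\cdot2^{k-1},\,y^k)
\xrightarrow{\ \text{halving}\ }
(3\cdot2^{k-2},\,y^k)
\xrightarrow{\ \text{augmentation}\ }
(3\cdot2^{k-2},\,y^{k-1}).
\]
The algorithm does not stop along the way because $\mu\geq3/2$. After these $n$
augmentations it is at the optimum $y^0$, and only halving steps remain. By
Remark~\ref{rem.halving}, the total number of halving steps is greater than
$\log(3n\|c\|_\infty)$, and thus greater than $\log(n\|c\|_\infty)+1$.
\end{proof}

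\begin{rem}
The optimum is first reached after $n$ augmentation steps and
$n+1=\log\|c\|_\infty+1$ halving steps, so no correct stopping rule can save any
of these steps. This gives the lower bounds stated in~\cite{DPP} for the early
stopping policy of~\cite{LPPP}, again with $n$ in place of $n/3$.
\end{rem}

\section{A remark on the initial threshold}\label{sec.mu}

Since $\mu_0$ is part of the input, the proof of Theorem~\ref{thm.dpp} is
complete. However, Theorems~3.2 and~4.2 of~\cite{DPP} leave $\mu_0$ unspecified,
and the former uses the smaller vector $(1,2,\ldots,n)$. Both features can be
recovered in a few lines on the polytope used there, the simplex $S$ with
vertices $y^0,\ldots,y^n$. The argument below follows that of~\cite{DPP}, except
that a bound on the total gain replaces the estimate of the ratios.

\begin{prop}\label{prop.any}
Let $n\geq2$ and let $0<c_1<\cdots<c_n$ be integers. Run geometric scaling on $S$
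from the origin, with any $\mu_0>\|c\|_\infty$. The MRA based variant performs
$n$ augmentation steps. If $c=(2,4,\ldots,2^n)$, then every execution of the
feasibility based variant performs at least $n/3$ augmentation steps.
\end{prop}

\begin{proof}
An augmentation from $y^k$ leads to some $y^{k-t}$ with $t\geq1$. It changes $t$
coordinates and gains $c_{k-t+1}+\cdots+c_k$. Whenever $\tilde{x}=y^k$ with
$k\geq1$, we have $c_k\leq2\mu$. Indeed, this holds initially, an augmentation
only lowers $k$, and $\mu$ is halved only if $y^{k-1}$ is not admissible, that
is, if $c_k\leq\mu$. In particular $\mu\geq1/2\geq1/n$ until $y^0$ is reached, so
the values of $t$ add up to $n$.

The gain per changed coordinate is $c_k$ when $t=1$ and is smaller otherwise, so
MRA always takes $t=1$. If $c=(2,4,\ldots,2^n)$, then the gain is less than
$2c_k\leq4\mu$. As it must exceed $t\mu$, every oracle takes $t\leq3$.
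\end{proof}

Together with Remark~\ref{rem.halving}, this yields the two bounds of
Theorem~\ref{thm.dpp} for every $\mu_0$, where the logarithm is to be rounded
down if $\mu_0<2\|c\|_\infty$. That rounding is implicit in~\cite{DPP} as well,
since the count of halving steps in Remark~\ref{rem.halving} is exact.

Finally, the improvement from $n/3$ to $n$ for $c=(2,4,\ldots,2^n)$ does depend
on the initial threshold. If $\mu_0$ is a power of two, then the algorithm leaves
a vertex $y^k$ of $S$ when $\mu=2^{k-1}$. At that moment $y^{k-3}$ is admissible,
provided that $k\geq3$, so some execution performs only $\lceil n/3\rceil$
augmentation steps.

\begin{thebibliography}{9}

\bibitem{ABGJ}
Xavier Allamigeon, Pascal Benchimol, St\'ephane Gaubert, and Michael Joswig,
\emph{Log-barrier interior point methods are not strongly polynomial},
SIAM Journal on Applied Algebra and Geometry \textbf{2} (2018), no.~1, 140--178.

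\bibitem{DP}
Antoine Deza and Sebastian Pokutta,
\emph{Tighter bounds for maximum-ratio augmentation},
arXiv:2612.18537 (2026).

\bibitem{DPP}
Antoine Deza, Sebastian Pokutta, and Lionel Pournin,
\emph{The complexity of geometric scaling},
Operations Research Letters \textbf{52} (2024), 107057.
Statements are cited with the numbering of arXiv:2205.04063.

\bibitem{KM}
Victor Klee and George J. Minty,
\emph{How good is the simplex algorithm?},
Inequalities III (Oved Shisha, ed.), Academic Press, New York, 1972,
pp.~159--175.

\bibitem{LPPP}
Pierre Le Bodic, Jeffrey W. Pavelka, Marc E. Pfetsch, and Sebastian Pokutta,
\emph{Solving MIPs via scaling-based augmentation},
Discrete Optimization \textbf{27} (2018), 1--25.

\bibitem{SW}
Andreas S. Schulz and Robert Weismantel,
\emph{The complexity of generic primal algorithms for solving general integer
programs},
Mathematics of Operations Research \textbf{27} (2002), no.~4, 681--692.

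\bibitem{SWZ}
Andreas S. Schulz, Robert Weismantel, and G\"unter M. Ziegler,
\emph{$0/1$-integer programming: Optimization and augmentation are equivalent},
Algorithms -- ESA '95, Lecture Notes in Computer Science, vol.~979, Springer,
1995, pp.~473--483.

\end{thebibliography}

\end{document}
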